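# Learning Ordered Binary Decision Diagrams from the Order of the Repeated Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordered binary decision diagrams (obdds) are known to be learnable with membership and equivalence queries when the whole variable ordering is given, and also when no variable labels more than one node. This note shows that it is enough to be given the relative order of the variables that label more than one node. There may be any number of other variables, anywhere in the ordering. The algorithm is deterministic, runs in polynomial time, and uses parity obdds as hypotheses. It also learns parity obdds under the same condition, and for them it is proper. The threshold of one node is sharp for such hypotheses: if variables of unknown position may label two nodes, learning over $m$ variables takes time $2^{\Omega(\sqrt m)}$, with no complexity assumption.

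## 1 Introduction

Two classical results give polynomial-time algorithms for learning decision diagrams with membership and equivalence queries. Gavaldà and Guijarro [7] learn any ordered binary decision diagram (obdd) when its variable ordering is given. Raghavan and Wilkins [13] need no ordering, but learn only $\mu$-branching programs, in which each variable labels at most one node. It is remarked in [7] that the two results are incomparable, and that their smallest natural common generalization seems to be learning obdds with no ordering given at all.

Taken together, however, the two results suggest that a variable's position matters to the learner only if the variable is repeated. So we ask: *is it enough to know the order of the variables that label more than one node?* One cannot just complete that order arbitrarily. The function that compares a string of repeated variables with an unknown permutation of the other variables has a linear-size obdd of this kind, but needs exponential size if the other variables are placed last.

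This note answers the question affirmatively. The learner receives an ordered list containing the repeated variables, and is told nothing about the others. If the target has $n$ nodes and $m$ variables, it finishes in time polynomial in $n$ and $m$. As in [7], the number of equivalence queries is bounded independently of $m$. The full list gives the targets of [7], and the empty list gives those of [13].

The hypotheses are parity obdds [8, 15], the extension of obdds that accepts when the number of accepting paths is odd. The target may be a parity obdd too, and every hypothesis obeys the same restriction as the target. The output has polynomial size but need not be minimum. We leave open whether ordinary obdds suffice as hypotheses when the target is an ordinary obdd. We do show that the theorem becomes false if the unlisted variables may label two nodes each.

The algorithm collects constraints of the form "these variables all lie on the same side of $u$". Such constraints are 2-clauses, but the transitivity of an ordering is not expressible by 2-clauses. The main point is that each failure of transitivity can either be repaired or be turned, with a few membership queries, into new information about the target.

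Among related results, Nakamura reduces the number of membership queries for a given ordering [12], and learns obdds of width two with no ordering given [11]. Beimel et al. [3] learn multiplicity automata, and hence parity obdds with a given ordering; we use their method as a subroutine. Arithmetic read-once formulas are learned in [6, 14], and read-once determinants by Aravind et al. [2]. Those models have no repeated variables, but partial derivatives and rank-one conditions are familiar tools there. We know of no earlier polynomial-time algorithm for the class studied here, with any kind of hypothesis.

## 2 Definitions

Let $V$ be a set of $m$ boolean variables. A *parity obdd*, or $\oplus$-obdd, is a directed acyclic graph with an unlabelled source, an unlabelled sink, and inner nodes labelled with variables. An inner node has any number of outgoing edges, each labelled 0 or 1. Along every path the variables appear without repetition and in accordance with one fixed ordering of $V$. An assignment *activates* all edges that leave the source, and those edges leaving an inner node whose label is the value of its variable. The diagram computes the parity of the number of active paths from source to sink. Its *size* is its number of nodes.

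An obdd becomes a $\oplus$-obdd of the same size by deleting the rejecting sink and adding a source. A $\mu$-branching program is an obdd for any topological order of its nodes.

A *list* $\pi$ is a sequence of distinct variables. These are called *listed*, and the others *unlisted*. An ordering of $V$ *extends* $\pi$ if it contains $\pi$ as a subsequence. A *$\pi$-diagram* is a $\oplus$-obdd whose ordering extends $\pi$ and in which every unlisted variable labels at most one node.

We use Angluin's model [1]. A *membership query* returns the value of the target $f$ on an assignment. An *equivalence query* presents a diagram, and returns YES or an assignment on which the diagram differs from $f$.

Until Section 5, the learner knows $V$ and $\pi$, and $f$ has a $\pi$-diagram of size $n$ with ordering $\tau$. A variable is *relevant* if $f$ depends on it. There are at most $n-2$ relevant variables, and $k$ denotes the number of those that are unlisted. The learner does not know $n$, $k$, or $\tau$.

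All arithmetic is over GF(2), but the proofs are written so that they hold over any field. For an assignment $x$ and a set $S\subseteq V$, let $x^S$ be $x$ with the variables of $S$ flipped. The *hybrid* $x|_Xy$ agrees with $x$ on $X$ and with $y$ elsewhere. The *derivative* of a function $g$ is
$$\partial_vg=g|_{v=1}-g|_{v=0}.$$
Derivatives commute. A derivative of $f$ of constant order can be evaluated with a constant number of membership queries.

A *cut* is a set $X\subseteq V$ whose listed variables form an initial segment of $\pi$, possibly empty. It *divides* a set $C$ if $C$ meets both $X$ and $V\setminus X$. For an ordering $\sigma$ extending $\pi$, we write $\sigma_u$ for the cut formed by the variables that precede $u$.

## 3 Finding a Candidate Ordering

In this section we show how to store evidence against wrong orderings, and how to find an ordering that agrees with all the stored evidence. Only membership queries are used.

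**Definition 1.** A pair $(x,y)$ of assignments is a *witness for $g$ against* a cut $X$ if
$$g(x)\,g(y)\ne g(x|_Xy)\,g(y|_Xx).$$
The *$X$-matrix* of $g$ on a set $Q$ of assignments has entries $g(p|_Xq)$, for $p,q\in Q$.

A nonzero $2\times2$ minor of an $X$-matrix gives a witness against $X$. If there is no such minor, the matrix has rank at most one. Then $g(p|_Xq)=\alpha(p)\beta(q)$ for all $p,q\in Q$, where $\alpha$ depends only on the variables in $X$ and $\beta$ only on the others.

**Fact 2.** *From a witness for $\partial_vg$ against $X$ we can find a witness for $g$ against $X$ with $O(1)$ evaluations of $g$.*

*Proof.* Take the two assignments of the witness, each with both values of $v$. If the $X$-matrix of $g$ on them factored as above, so would that of $\partial_vg$. Hence it has a nonzero $2\times2$ minor. □

**Fact 3.** *(i) For unlisted $u$, the function $\partial_uf$ is the product of a function of the variables in $\tau_u$ and a function of the others. In particular, it has no witness against $\tau_u$.*

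*(ii) Fix the values of the unlisted variables, and split $\pi$ into an initial and a final segment. The matrix of values of $f$, with rows and columns indexed by the assignments to the two segments, has rank at most $n$.*

*Proof.* For (i), only paths through the node labelled $u$ contribute to $\partial_uf$, and their parts before and after that node are chosen independently. If there is no such node, $\partial_uf=0$.

For (ii), take an initial segment $T$ of $\tau$ whose listed variables are the given initial segment of $\pi$. Group the paths by their first node that is the sink or has a label outside $T$. Each group contributes a matrix of rank at most one. □

A witness for $\partial_uf$ excludes one value of $\tau_u$ among exponentially many. We convert it into a more useful object.

**Definition 4.** A *tie* at an unlisted variable $u$ is a set $C\subseteq V\setminus\{u\}$ together with:

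1. at most three pairs of assignments, the two members of each pair differing only inside $C$, such that for every cut that divides $C$ one of the pairs is a witness for $\partial_uf$ against it;
2. for each $v\in C$, an assignment on which $\partial_u\partial_vf$ is nonzero.

By Fact 3, $\tau_u$ divides no tie at $u$. Note also that a nonempty tie involves only relevant variables, including $u$.

**Lemma 5.** *Let $u$ be unlisted. Given a witness for $\partial_uf$ against a cut $X$, we can find in polynomial time a tie at $u$ that $X$ divides.*

*Proof.* Let $g=\partial_uf$ and let $(x,y)$ be the witness. We may assume that $x$ and $y$ agree on $u$. We may also assume that $g(x)g(y)\ne0$, since otherwise we can replace $x$ and $y$ with their two hybrids.

We first refine the sequence $x,y$ into a chain of assignments on which $g$ is nonzero. Let $p$ and $q=p^M$ be consecutive in the chain. Call a nonempty proper subset $S$ of $M$ a *candidate* if

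- $S$ or $M\setminus S$ has one element, or
- $S$ consists of an initial segment of the listed variables of $M$ and at most two unlisted variables.

There are $O(m^3)$ candidates. If $g(p^S)\ne0$ for one of them, insert $p^S$ between $p$ and $q$. The difference sets of consecutive members always partition the set where $x$ and $y$ differ, so there are fewer than $m$ insertions.

Consider consecutive members $p$ and $q=p^M$ of the final chain. We claim that $M$ has at most two unlisted variables. Otherwise, let $v_1,v_2,v_3$ be the first three in $\tau$. Both $\{v_2\}$ and $M\setminus\{v_2\}$ are candidates, so $\partial_{v_2}g$ is nonzero on both $p$ and $q$. Put $T=\tau_{v_2}$. By Fact 3, $\partial_{v_2}g=\partial_u\partial_{v_2}f$ is the product of a function of $T$ and a function of $V\setminus T$. It is therefore nonzero on $q|_Tp=p^{M\cap T}$. So $g(p^S)\neq 0$ for $S=M\cap T$ or for $S=(M\cap T)\cup\{v_2\}$. Both sets contain $v_1$, omit $v_3$, and are candidates. This contradiction proves the claim.

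By the claim, if a cut $Z$ divides $M$ then $M\cap Z$ is a candidate, and so $g(q|_Zp)=0$. Thus $(p,q)$ is a witness against every cut that divides $M$. Moreover, if $|M|\ge2$ then $\partial_vg(p)\ne0$ for all $v\in M$. Hence, if $X$ divides one of the difference sets, that set is the required tie.

Otherwise, let $A_1,\dots,A_s$ be the difference sets inside $X$ and $B_1,\dots,B_t$ those outside, each in the order of the chain. Let $x_{ij}$ be $x$ with $A_1,\dots,A_i,B_1,\dots,B_j$ flipped, and put $G_{ij}=g(x_{ij})$. The chain is a monotone lattice path from $(0,0)$ to $(s,t)$ along which $G$ is nonzero. Suppose that
$$G_{i-1,j-1}\,G_{ij}=G_{i,j-1}\,G_{i-1,j}\qquad\text{for all }i,j\ge1.\tag{1}$$
Then exchanging two consecutive steps of a nonzero path gives another nonzero path, so all entries of $G$ are nonzero. By (1), the ratio $G_{ij}/G_{i-1,j}$ does not depend on $j$. Thus $G_{00}G_{st}=G_{s0}G_{0t}$, contrary to the choice of $(x,y)$.

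So we can find $i,j$ for which (1) fails. Let $C=A_i\cup B_j$, which $X$ divides. A cut that divides $A_i$ or $B_j$ has a witness in the corresponding pair of the chain. Any other cut that divides $C$ separates $A_i$ from $B_j$, and $(x_{i-1,j-1},x_{ij})$ is a witness against it.

It remains to supply item 2 of Definition 4. This was done above for difference sets with at least two elements. If $A_i$ or $B_j$ is a singleton $\{v\}$, the failure of (1) implies that $\partial_vg$ is nonzero on $x_{i-1,j-1}$ or on $x_{ij}$. □

The learner keeps a *record* of ties and links. A *link* is a pair of unlisted variables $u,v$ together with an assignment on which $\partial_u\partial_vf$ is nonzero. Whenever a tie at $u$ is stored, $u$ is linked to all its unlisted members.

A tie at $u$ is *new* if it is divided by some cut that divides no stored tie at $u$. We *enlarge* the record by storing a new tie, or a link between two variables not yet linked.

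**Fact 6.** *At most $kn$ ties and $k^2$ links are ever stored.*

*Proof.* View the ties at $u$ as a hypergraph on the relevant variables. A cut that divides none of them divides no connected component. Hence each new tie at $u$ joins two components. Ties and links occur only at relevant variables. □

Next we look for an ordering that respects the record. Call two distinct variables *adjacent* if they are linked or at least one is listed. Given an orientation of this graph, let $I(u)$ and $O(u)$ be the sets of in-neighbours and out-neighbours of $u$.

**Definition 7.** An orientation is *admissible* if the edges between listed variables follow $\pi$ and, for every unlisted $u$, the set $I(u)$ is a cut that divides no stored tie at $u$. An admissible orientation is *coherent* if, for every unlisted $u$:

1. whenever $a\to u\to b$, the variables $a$ and $b$ are adjacent;
2. if $c$ is linked to $u$, and $C$ is a stored tie at $u$ lying in the one of $I(u),O(u)$ that does not contain $c$, then $I(c)$ does not divide $C$.

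Admissibility is a 2-CNF condition on the directions of the edges. It says that $r\to u$ implies $r'\to u$ when $r'$ precedes $r$ in $\pi$, and that $v\to u$ is equivalent to $v'\to u$ when $v,v'$ share a tie at $u$. The orientation given by $\tau$ is admissible. Therefore we can find an admissible orientation in polynomial time, although it may have cycles.

**Lemma 8.** *Given an admissible orientation that is not coherent, we can enlarge the record in polynomial time.*

*Proof.* Let coherence fail at $u$, and put $g=\partial_uf$ and $X=I(u)$. In each case below we examine the $X$-matrix of $g$ on at most six assignments. If its rank exceeds one, Lemma 5 gives a new tie at $u$. So we assume that it factors as $\alpha(p)\beta(q)$.

Suppose condition 1 fails. Then $a$ and $b$ are unlisted and linked to $u$, so we have $d$ and $e$ with $\partial_ag(d)\ne0$ and $\partial_bg(e)\ne0$. Let $d_0,d_1$ be $d$ with $a$ set to 0 and 1, and let $e_0,e_1$ be $e$ with $b$ set to 0 and 1. Use these four assignments. Since $a\in X$ and $b\notin X$, we get $\alpha(d_1)\ne\alpha(d_0)$ and $\beta(e_1)\ne\beta(e_0)$. Hence
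$$\partial_a\partial_bg(d|_Xe)=\bigl(\alpha(d_1)-\alpha(d_0)\bigr)\bigl(\beta(e_1)-\beta(e_0)\bigr)\ne0.$$
For one of the two values of $u$, this assignment links $a$ and $b$.

Suppose condition 2 fails. Assume that $c\in X$ and $C\cap X=\emptyset$; the other case follows by exchanging the two sides of $X$. The cut $Z=I(c)$ divides $C$, so the tie supplies a witness $(x,y)$ for $g$ against $Z$. The members of
$$Q=\{x,\ y,\ x|_Zy,\ y|_Zx\}$$
agree outside $C$, and in particular on $X$. The link supplies $e$ with $\partial_cg(e)\ne0$. Let $e_0,e_1$ be $e$ with $c$ set to 0 and 1, and use $Q\cup\{e_0,e_1\}$.

As before, $\alpha(e_1)\ne\alpha(e_0)$. Also, $\alpha$ is constant on $Q$, and this constant is nonzero because $g$ is not identically zero on $Q$. Therefore
$$\partial_cg(e|_Xq)=\frac{\alpha(e_1)-\alpha(e_0)}{\alpha(x)}\;g(q)\qquad\text{for all }q\in Q.$$
The map $q\mapsto e|_Xq$ commutes with taking hybrids along $Z$. So $(e|_Xx,\ e|_Xy)$ is a witness for $\partial_cg=\partial_u\partial_cf$ against $Z$. Fact 2 gives a witness for $\partial_cf$ against $Z=I(c)$, and Lemma 5 gives a new tie at $c$. □

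Cycles are removed by an operation resembling a step of quicksort. To *pivot* at an unlisted variable $c$ is to reverse all edges directed from $O(c)$ to $I(c)$. By a *triangle* we mean a directed cycle of length three. The argument is in the spirit of Ghouila-Houri's theorem on comparability graphs [9], which we do not use.

**Lemma 9.** *Pivoting a coherent orientation at $c$ gives an admissible orientation with no triangle through $c$. An unlisted variable that was on no triangle is still on none.*

*Proof.* No edge between listed variables is reversed, because $I(c)$ is a cut. The edges at $c$, and at variables not adjacent to $c$, do not change. Let $u$ be unlisted and adjacent to $c$. Every stored tie at $u$ lies in $I(u)$ or in $O(u)$.

If $c\to u$, all of $I(c)$ is adjacent to $u$ by condition 1. So $I(u)$ becomes $I(u)\cup I(c)$, which is a cut. Ties in $I(u)$ stay inside it, and ties in $O(u)$ are not divided by condition 2.

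If $u\to c$, then $I(u)$ becomes $I(u)\setminus O(c)$. By condition 1 all of $I(u)$ is adjacent to $c$, so this set is $I(u)\cap I(c)$, which is a cut. Ties in $O(u)$ stay outside it, and ties in $I(u)$ are not divided by condition 2.

Thus the result is admissible, and by construction it has no triangle through $c$.

Now let $c'\ne c$ be unlisted and on no triangle before the pivot. Every reversed edge was on a triangle, so the edges at $c'$ do not change. If a triangle $c'\to a\to b\to c'$ appears, its middle edge was reversed. Before the pivot we then had
$$c\to b\to c'\to a\to c.$$
At least one of $a,b$ is unlisted, so $c$ and $c'$ are adjacent by condition 1. Either direction of their edge gives an old triangle through $c'$, a contradiction. □

**Theorem 10.** *In polynomial time we can either enlarge the record, or find an ordering $\sigma$ extending $\pi$ such that, for every unlisted $u$, the cut $\sigma_u$ divides no stored tie at $u$.*

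*Proof.* Find an admissible orientation and pivot once at each unlisted variable. Test coherence before each pivot and at the end. If a test fails, apply Lemma 8.

Otherwise the final orientation is coherent and, by Lemma 9, has no triangles. Suppose it has a cycle, and take a shortest one. It contains an unlisted variable, whose two neighbours on the cycle are adjacent by condition 1. Either direction of their edge gives a shorter cycle. So the orientation is acyclic. Each stored tie at $u$ lies in $I(u)$ or in $O(u)$, so any topological order serves as $\sigma$. □

## 4 Learning Obdds with an Incomplete Ordering

In this section we run a fixed-order learner on a candidate ordering $\sigma$ extending $\pi$. This ordering may be far from $\tau$, and $f$ may need exponential size under it. We show that, in polynomial time, the learner either succeeds or finds a witness that enlarges the record.

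Assignments are now written as strings in the order $\sigma$. For sets $P$ of prefixes and $S$ of suffixes, $f(P,S)$ is the matrix with entries $f(ps)$. The next definition and Lemma 13 are the method of Beimel et al. [3], specialized to strings of fixed length.

**Definition 11.** An *observation table* consists of sets $P_i\subseteq\{0,1\}^i$ and $S_i\subseteq\{0,1\}^{m-i}$, for $0\le i\le m$, such that each $H_i=f(P_i,S_i)$ is a nonempty nonsingular square matrix. Its *hypothesis* is
$$h(x)=A_1(x_1)\cdots A_m(x_m)H_m,\qquad\text{where } A_i(b)=f(P_{i-1}b,S_i)\,H_i^{-1}.$$
We put $E_i=A_i(1)-A_i(0)$.

Note that $H_0$ and $H_m$ are $1\times1$ matrices. The prefixes and suffixes of any string on which $f$ is nonzero form an observation table.

**Lemma 12.** *We can build in polynomial time a $\oplus$-obdd for $h$, with ordering $\sigma$, in which the $i$-th variable labels $\operatorname{rank}E_i$ nodes.*

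*Proof.* Write $E_i=\sum_l c_{il}d_{il}$ as a sum of $\operatorname{rank}E_i$ products of a column and a row. Create a node for each function
$$\varphi_{il}=x_i\,d_{il}A_{i+1}(x_{i+1})\cdots A_m(x_m)H_m.$$
Since $A_j(x_j)=A_j(0)+x_jE_j$, for every row vector $d$ we have
$$dA_{i+1}(x_{i+1})\cdots A_m(x_m)H_m=dA_{i+1}(0)\cdots A_m(0)H_m+\sum_{j>i}\sum_l\bigl(dA_{i+1}(0)\cdots A_{j-1}(0)c_{jl}\bigr)\varphi_{jl}.$$
For $d=d_{il}$, the constant term and the coefficients specify the 1-edges from the node of $\varphi_{il}$ to the sink and to later nodes. This node has no 0-edges. The case $i=0$, $d=1$ specifies the edges from the source. □

**Lemma 13.** *Given $x$ with $h(x)\ne f(x)$, we can add a row and a column to some $H_i$, with $0<i<m$, keeping it nonsingular.*

*Proof.* Put $\gamma_j=A_1(x_1)\cdots A_j(x_j)$. The equality $\gamma_jH_j=f(x_1\cdots x_j,S_j)$ holds for $j=1$ and fails for $j=m$. Find $i$ such that it holds for $i$ and fails for $i+1$. Since $\gamma_{i+1}H_{i+1}=\gamma_if(P_ix_{i+1},S_{i+1})$, there is $s\in S_{i+1}$ with
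$$\gamma_if(P_i,x_{i+1}s)\ne f(x_1\cdots x_{i+1}s).$$
Add $x_1\cdots x_i$ to $P_i$ and $x_{i+1}s$ to $S_i$. Subtracting from the new row the combination $\gamma_i$ of the old rows leaves exactly one nonzero entry, in the new column. □

The following test keeps the table small. It plays a role similar to that of the self-consistency test in [7], and it does not need the values of $n$ and $k$. Put $W=(k+1)^2n$.

**Lemma 14.** *There is a test, polynomial in $m$ and the size of the table, that either passes or returns a witness for $\partial_uf$ against $\sigma_u$ for some unlisted $u$. If it passes, then:*

1. *$\operatorname{rank}E_i\le1$ whenever the $i$-th variable is unlisted;*
2. *$|P_i|\le W$ for every $i$.*

*Proof.* If the $i$-th variable $u$ is unlisted, the entries of $E_iH_i$ are the values $\partial_uf(p0s)$, for $p\in P_{i-1}$ and $s\in S_i$. A nonzero $2\times2$ minor gives a witness against $\sigma_u$. Checking these minors ensures item 1.

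For item 2, fix $i$ with $0<i<m$. Let $u$ range over the unlisted variables in the first $i$ positions, and a dummy placed before all variables. Let $w$ range over the remaining unlisted variables, and a dummy placed after all variables. A dummy has value 1 and its derivative is the identity operator. The cuts of the two dummies are $\emptyset$ and $V$.

Let $x[u,w]$ be $x$ with the unlisted variables strictly between $u$ and $w$ set to 0. Apply the identity $g=g|_{v=0}+v\,\partial_vg$ to the unlisted variables in the first $i$ positions, from right to left, each time expanding only the first term. Then do the same to each resulting term with the other unlisted variables, from left to right. This gives
$$f(x)=\sum_{u,w}x_u\,x_w\;\partial_u\partial_wf(x[u,w]).\tag{2}$$
With $x=ps$, for $p\in P_i$ and $s\in S_i$, equation (2) writes $H_i$ as a sum of one matrix for each pair $u,w$.

Fix such a pair. Let $g=\partial_u\partial_wf$ and $Q=\{(ps)[u,w]:p\in P_i,\ s\in S_i\}$. If $g$ vanishes on $Q$, the matrix of the pair is zero. Otherwise choose $a\in Q$ with $g(a)\ne0$. For each $z\in Q$, put
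$$z'=a|_{\sigma_u}z,\qquad z''=z'|_{\sigma_w}a.$$
The test checks whether $(z,a)$ is a witness for $g$ against $\sigma_u$, and whether $(z',a)$ is one against $\sigma_w$. There is no witness against the cut of a dummy. So a witness found here yields one of the required kind, either directly or by Fact 2.

If none is found, then for all $z=(ps)[u,w]$ in $Q$,
$$g(z)\,g(a)^2=g(z|_{\sigma_u}a)\;g(z'')\;g(a|_{\sigma_w}z).$$
The first factor on the right and $x_u$ depend only on $p$. The last factor and $x_w$ depend only on $s$. Hence the matrix of the pair has rank at most that of the matrix with entries $g(z'')$.

In $z''$, every unlisted variable other than $u$ and $w$ has the same value as in $a$: those between $u$ and $w$ are 0 in both, and the rest are copied from $a$. The listed variables in the first $i$ positions are determined by $p$, and the other listed variables by $s$. By Fact 3(ii), the matrix with entries $g(z'')$ is therefore a signed sum of $2^j$ matrices of rank at most $n$, where $j$ is the number of non-dummies among $u,w$.

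Pairs containing an irrelevant variable contribute zero. Let $k_1$ and $k_2$ count the relevant unlisted variables on the two sides, so that $k_1+k_2=k$. Then
$$|P_i|=\operatorname{rank}H_i\le(2k_1+1)(2k_2+1)\,n\le W.\qquad\square$$

We can now describe the learning algorithm.

**Theorem 15.** *There is a deterministic algorithm that, given a list $\pi$, learns every function having a $\pi$-diagram of size $n$, with membership and equivalence queries, in time polynomial in $n$ and $m$. Its hypotheses and its output are $\pi$-diagrams of size at most $(k+1)^2n^2$. It makes at most $(k+1)^3n^3$ equivalence queries, where $k<n$ is the number of relevant unlisted variables.*

*Proof.* Ask an equivalence query with the zero function. Unless the answer is YES, we get an assignment on which $f$ is nonzero. Start with an empty record, and repeat the following *phase*.

1. Apply Theorem 10 until it gives an ordering $\sigma$. Initialize an observation table for $\sigma$ from that assignment.
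2. Run the test of Lemma 14. If it gives a witness, store the tie given by Lemma 5 and end the phase.
3. Build the hypothesis $h$. If it differs from $f$ on a string of some $P_iS_i$, take that string as a counterexample. Otherwise ask an equivalence query with the diagram of Lemma 12, and output the diagram if the answer is YES.
4. Apply Lemma 13 to the counterexample, and return to step 2.

The algorithm stops only with a correct diagram. A tie at $u$ stored in step 2 is divided by $\sigma_u$, so it is new by the choice of $\sigma$. By Fact 6 there are at most $kn+1$ phases, and polynomially many applications of Theorem 10. Within a phase, step 4 increases $\sum_i|P_i|$, and this sum is at most $(m+1)W$ whenever the test passes. Hence the total time is polynomial.

By Lemmas 12 and 14, every hypothesis is a $\pi$-diagram in which each variable labels at most $W$ nodes. An irrelevant variable has $E_i=0$ and labels no node. So the size is at most $2+(n-2)W\le nW$.

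Let us count the equivalence queries. When one is asked, $h$ agrees with $f$ on every $P_iS_i$. The matrix $h(\{0,1\}^i,\{0,1\}^{m-i})$ then contains $H_i$ and factors through dimension $|P_i|$, so its rank is $|P_i|$. If the $i$-th variable is irrelevant, $h$ does not depend on it, and therefore $|P_i|=|P_{i-1}|$.

Since $|P_0|=1$ always, it follows that between two equivalence queries of a phase, $|P_i|$ grows at some position $i$ holding a relevant variable. A phase thus makes at most $(n-2)W+1\le nW$ equivalence queries. The total is at most $1+(kn+1)nW\le(k+1)^3n^3$. □

This answers the question of the introduction.

**Corollary 16.** *Obdds are learnable in polynomial time with membership and equivalence queries, using $\oplus$-obdds as hypotheses, if the learner is given in the correct order the variables that label more than one node.*

The same algorithm works when edges carry weights from any field, and a diagram computes the sum over its active paths of the product of the weights. Membership queries then return field elements, and time is counted in field operations. The coefficients in Lemma 12 become edge weights, and no other step changes.

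## 5 Negative Results

We show that Theorem 15 fails if unlisted variables may label two nodes, even for ordinary obdds as targets and arbitrary $\oplus$-obdds as hypotheses. The adversary answers according to a function outside the class, as in the certificate method of Hellerstein et al. [10]. Monotone 2-CNFs on expanders are a known source of hard functions for decision diagrams [5].

**Theorem 17.** *Suppose that an algorithm, given no ordering, learns the obdds in which each variable labels at most two nodes, and that its hypotheses and output are $\oplus$-obdds. Then, for infinitely many $m$, on some target it makes $2^{\Omega(\sqrt m)}$ queries or uses a diagram of size $2^{\Omega(\sqrt m)}$.*

*Proof.* By [4], there is $\delta>0$ such that, for all large even $K$, some cubic graph on $K$ vertices has at least $\delta K$ edges leaving each set of $K/2$ vertices. Give each vertex a *group* of $3K$ variables, so that $m=3K^2$. Let $F$ accept when every group is constant and no edge joins two all-zero groups.

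We first show that every $\oplus$-obdd for $F$ has size at least $N=2^{\delta K/13}$. Let $X$ be the shortest initial segment of its ordering that meets $K/2$ groups. Among the edges from these groups to the others, choose greedily an induced matching $(i_1,j_1),\dots,(i_t,j_t)$, where group $i_l$ meets $X$. Each choice excludes at most 13 edges, so $t\ge\delta K/13$.

For $a,b\in\{0,1\}^t$, define an assignment as follows. The variables of group $i_l$ in $X$ get value $a_l$. If that group has variables outside $X$, they get value $b_l$; otherwise group $j_l$ gets value $b_l$. All remaining variables get value 1. The value of $F$ is then a product over $l$ of factors $[a_l=b_l]$ or $a_l\vee b_l$. This matrix is a tensor product of nonsingular $2\times2$ matrices, so it has rank $2^t$. Fact 3(ii), with all variables listed, gives the bound.

Now choose a random target. Partition each group uniformly at random into three *blocks* of $K$ variables, one for each incident edge. Let $f$ accept when every block is constant and no edge has both its blocks all zero.

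An obdd for $f$ handles the edges one at a time, reading their two blocks consecutively. Each block is checked by an all-zero chain and an all-one chain. The first variable of the second block has one node for each value of the first block. So each variable labels at most two nodes, and the size is at most $2m+2$.

Fix an assignment $x$. If it is constant on every group, then $f(x)=F(x)$. Otherwise $F(x)=0$, and we fix a group on which $x$ is not constant. For $f(x)=1$, the positions of the minority value in this group must form one of its three blocks. Therefore
$$\Pr[f(x)\ne F(x)]\le 3\Big/\binom{3K}{K}\le3^{1-K}.$$

Suppose the algorithm learns all these targets with at most $q$ queries and diagrams of size less than $N$, where $q+1<3^{K-1}$. Answer it according to $F$, and stop it if it tries to exceed either bound. Every equivalence query answered has a counterexample, by the lower bound on the size of $F$. The answers involve at most $q$ assignments. If there is an output, add one assignment on which it differs from $F$.

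By the union bound, some target $f$ agrees with $F$ on all these assignments. The run is thus a legal run on $f$, in which the algorithm exceeds a bound or gives a wrong output. This is a contradiction. □
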